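\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\dsI}{\mathds{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\den}[2]{\lvert#1\rangle\langle#2\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{Positive Covert Rates over Classical and Quantum Channels: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ZivariFard, Wang, and Ashikhmin recently determined the region of message and secret-key rates for covert communication over a classical discrete memoryless channel with finite alphabets and stochastic encoding. They derived the direct part from an inner bound for finite-dimensional quantum channels. This paper gives a short, self-contained proof of both results. Each eigenvector of an output state is split into two parts at a likelihood-ratio threshold. At the receiver, the spans of the parts above the threshold define the decoder. At the warden, a variance bound on the parts below the threshold gives covertness. The direct part rests on Gram--Schmidt orthogonalization, the Cauchy--Schwarz inequality, and the weak law of large numbers. It uses no typical projectors, square-root measurement, pinching, or R\'enyi divergences. The converse, which is for classical channels only, rests on Fano's inequality, one telescoping sum, and the compactness of a convex hull.
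\end{abstract}

\section{Introduction}
\label{sec:Intro}
A covert transmitter must reach its receiver while a warden remains unable to tell whether anything is being sent. On many channels this allows only on the order of $\sqrt n$ bits in $n$ channel uses \cite{Bash13,Bloch16,Wang16}. Positive rates can occur when a mixture of inputs looks to the warden exactly like the innocent input \cite{Wang16}. ZivariFard, Wang, and Ashikhmin \cite{ZWA} found the exact trade-off between message rate and key rate in this regime for a classical Discrete Memoryless Channel (DMC), together with an inner bound for quantum channels. Their proof has three parts:
\begin{itemize}
\item Reliability is quoted from the quantum packing lemma \cite[Lemma~16.3.1]{Wilde}, which relies on typical projectors, gentle measurement, and the Hayashi--Nagaoka inequality \cite{HN03}.
\item Covertness follows from a resolvability lemma. This step uses operator concavity and monotonicity of the logarithm, pinching, data processing for the sandwiched R\'enyi divergence, the limit of that divergence at order one, and the quantum Pinsker inequality.
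\item The converse uses the Csisz\'ar sum identity, two applications of \cite[Lemma~VI.3]{Cuff13}, and a relaxed rate region. For the continuity of that region the reader is referred to earlier work.
\end{itemize}

\subsection{Our Contributions}
We reprove the capacity theorem \cite[Theorem~1]{ZWA} and the inner bounds \cite[Theorems~8 and~11]{ZWA} in the same setting of finite channel alphabets and finite dimensions. No coding theorem, packing lemma, or covering lemma is assumed.

The first two parts above are replaced by a single construction. Let $v$ be an eigenvector, with eigenvalue $\lambda$, of the output state of a codeword. Expand $v$ in the eigenbasis of the average output state, whose eigenvalues are $\mu_b$, and write $v=v^++v^-$ according to whether $\lambda/\mu_b$ exceeds a threshold $\gamma$. The vectors $v^+$ of $j$ codewords span a subspace on which the average state has weight at most $j/\gamma$, and this gives a decoder. The vectors $v^-$ give an approximation of the output state whose weighted second moment is at most $\gamma$, and this gives covertness. In each case the discarded part is measured by a tail probability of one classical random variable, whose logarithm is a sum of independent terms. The quantum proof is then about as short as the classical threshold arguments.

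In the converse, one telescoping sum shows that the receiver's and the warden's conditional entropies exceed their single-letter values by the same amount, which then cancels. A compactness argument of a few lines replaces the relaxed region and its continuity proof.

\subsection{State of the Art}
The only proof of the capacity theorem known to us is that of \cite{ZWA}. Its parts could be replaced by other known arguments, so we compare with those as well.

For packing, Cheng \cite{Cheng23} gave a very short derivation from a trace inequality for the square-root measurement. That inequality and an asymptotic bound for quantum hypothesis testing must be proved separately. Two other works are closest to ours. Farkas \cite{Farkas} decodes by orthogonalizing the typical subspaces of successive codewords and bounds the error by counting dimensions; a greedy projective decoder appears earlier in \cite[Remark~11]{Winter99}. Li \cite[Section~3.2]{Li14} builds a binary test from the vectors $v^+$ and analyzes it by Gram--Schmidt orthogonalization in order of increasing eigenvalue, using the random variable of Nussbaum and Szko{\l}a \cite{NS09}. See \cite{Li16} for a related construction with several hypotheses. We take the nested spans from Farkas, and the vectors $v^+$ and their ordering from Li. Inserting Li's test into Cheng's bound already gives our packing bound up to a factor of two in its last term, and \cite{JSCC} combines the same test with the Hayashi--Nagaoka inequality. Our observation is that Li's estimate applies directly to the pooled vectors of all earlier codewords. This removes both the typical subspaces and the need for an inequality that converts tests into a decoder.

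For covering, existing proofs use the operator Chernoff bound \cite{AW02}, pinching \cite{SGC22}, complex interpolation \cite{CG22}, a trace inequality for the logarithm \cite{CGHHL25}, or typical projectors with operator concavity of the square root \cite{BP21}. We follow the classical method of truncating and taking a variance \cite{Hayashi06,Cuff13}, with a weighted Cauchy--Schwarz step of the kind used in \cite{Renner}. The simplification is to truncate on one side only, with the vectors $v^-$ that the packing argument discards. We are not aware of an earlier use of this truncation for covering. For commuting states our two estimates reduce to familiar threshold arguments \cite{PPV10,Hayashi06}, and we claim no novelty for that special case.

The auxiliary variable in our converse is the one in \cite{ZWA}, which follows Csisz\'ar and K\"orner \cite{CK78}. The telescoping method is from \cite{Kramer11,HK13}, the coupling bound on entropy from \cite{Zhang07}, and the convex-hull description of conditional entropies from \cite{WW75}.

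\subsection{Notation}
Hilbert spaces are finite-dimensional and channel alphabets are finite. The auxiliary variable $U$ may take finitely or countably many values, each with positive probability. Logarithms are to base $2$, $[x]^+\triangleq\max\{x,0\}$, and $\dsI$ is the identity operator. We write $\norm{\cdot}$ for the length of a vector, $\norm{\cdot}_1$ for the trace norm, and $\norm{\cdot}_2$ for the Hilbert--Schmidt norm. The symbol $\bbH$ denotes Shannon or von Neumann entropy. For an ensemble $\{p_U(u),\rho_Y^{(u)}\}$,
\[
\bbI(U;Y)\triangleq\bbH\Big(\sum_up_U(u)\rho_Y^{(u)}\Big)-\sum_up_U(u)\bbH\big(\rho_Y^{(u)}\big).
\]
Besides basic linear algebra, elementary properties of entropy, and the weak law of large numbers, we use four textbook facts:
\begin{itemize}
\item the Cauchy--Schwarz inequality $\norm{AB}_1\le\norm{A}_2\norm{B}_2$;
\item Fano's inequality $\bbH(A|B)\le1+\bbP\{A\ne f(B)\}\log|\mathcal A|$, for $A$ with values in $\mathcal A$ and any function $f$;
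\item two distributions at total variation distance $\tau$ have a coupling that disagrees with probability $\tau$;
\item the convex hull of a compact subset of $\mathbb R^d$ is compact.
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:Problem} defines the model. Section~\ref{sec:Classical} states the classical capacity theorem, and Section~\ref{sec:Quantum} states the quantum inner bound and the lemma behind it. Section~\ref{sec:Conclusions} concludes. The proofs are in Appendices~\ref{app:Direct}--\ref{app:Converse}.

\section{Problem Statement}
\label{sec:Problem}
\subsection{Quantum Channels}
The model is that of \cite{ZWA}. A quantum channel $\mathcal N_{X\to YZ}$ delivers $Y$ to the receiver and $Z$ to the warden. An idle transmitter sends the innocent state $\rho_0$, for which the warden sees $\sigma_0\triangleq\Tr_Y\mathcal N(\rho_0)$.

\begin{definition}
For $R,R_K\ge0$, a $(2^{nR},2^{nR_K},n)$ code has the following components:
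\begin{itemize}
\item a message set $\calM\triangleq[1\!:\!\lceil2^{nR}\rceil]$ and a key set $\calK\triangleq[1\!:\!\lceil2^{nR_K}\rceil]$;
\item an input state $\rho_{X^n}^{(m,k)}$, possibly mixed, for each $(m,k)\in\calM\times\calK$;
\item for each $k\in\calK$, a measurement on $Y^n$ with outcome $\hat M\in\calM$.
\end{itemize}
\end{definition}
The message $M$ and the key $K$ are independent and uniform. Let $p_e^{(n)}\triangleq\bbP\{\hat M\ne M\}$, and let $\rho_{Z^n}$ be the warden's state after $n$ channel uses, averaged over $M$ and $K$.

\begin{definition}
The pair $(R,R_K)$ is achievable if some sequence of $(2^{nR},2^{nR_K},n)$ codes satisfies
\[
p_e^{(n)}\to0\qquad\text{and}\qquad\norm{\rho_{Z^n}-\sigma_0^{\otimes n}}_1\to0.
\]
The closure of the set of achievable pairs is the covert capacity region.
\end{definition}

\subsection{Classical-Quantum and Classical Channels}
A classical-quantum channel reads its input in a fixed basis $\{\lvert x\rangle\}$ and prepares $\rho_{YZ}^{(x)}$. Its input states are diagonal, so the encoder is a conditional distribution $p_{X^n|MK}$, and $\rho_0=\den{x_0}{x_0}$ for an innocent symbol $x_0$.

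A classical DMC $W_{YZ|X}$ is the special case in which $\rho_{YZ}^{(x)}$ is diagonal with entries $W_{YZ|X}(y,z|x)$. The decoder is then a function of $(Y^n,K)$, that is, a measurement by diagonal projectors. The state $\sigma_0$ becomes $q_0\triangleq W_{Z|X=x_0}$, and the trace distance is twice the total variation distance. We denote the covert capacity region of a DMC by $\mathcal C_{\mathrm{C\text{-}C}}$.

\section{Classical Point-to-Point Channels}
\label{sec:Classical}
\begin{theorem}[Covert Capacity of Classical Channels {\cite[Theorem~1]{ZWA}}]
\label{thm:Classical}
For a DMC $W_{YZ|X}$ with finite alphabets and stochastic encoding, $\mathcal C_{\mathrm{C\text{-}C}}$ is the set of pairs $(R,R_K)$ such that
\begin{equation}
0\le R\le\bbI(U;Y),\qquad R_K\ge[\bbI(U;Z)-\bbI(U;Y)]^+
\label{eq:Region}
\end{equation}
for some distribution $p_Up_{X|U}W_{YZ|X}$ with $p_Z=q_0$.
\end{theorem}
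The direct part is proved in Appendix~\ref{app:Direct}, as a case of Theorem~\ref{thm:Quantum} below. The converse is proved in Appendix~\ref{app:Converse}.

\section{Classical-Quantum and Quantum Channels}
\label{sec:Quantum}
\subsection{Achievable Rate Region}
\begin{theorem}[Inner Bound {\cite[Theorems~8 and~11]{ZWA}}]
\label{thm:Quantum}
Let $\{p_U(u),\theta^{(u)}\}$ be an ensemble of input states for a finite-dimensional quantum channel. Let $\rho_Y^{(u)}$ and $\rho_Z^{(u)}$ be the marginals of $\mathcal N(\theta^{(u)})$, and suppose that
\begin{equation}
\sum_up_U(u)\rho_Z^{(u)}=\sigma_0.
\label{eq:Innocent}
\end{equation}
Then every pair of nonnegative rates with
\begin{equation}
R<\bbI(U;Y),\qquad R_K>\bbI(U;Z)-\bbI(U;Y)
\label{eq:Inner}
\end{equation}
is achievable. The same holds for classical-quantum and classical channels, with $\theta^{(u)}=\sum_xp_{X|U}(x|u)\den{x}{x}$.
\end{theorem}
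The proof is given in Appendix~\ref{app:Direct}.

\begin{corollary}[Positive Covert Rates]
Suppose that an ensemble satisfying \eqref{eq:Innocent} contains two states with different outputs at the receiver. Then a positive message rate is achievable with a sufficiently large key rate. For a DMC, the existence of such an ensemble is also necessary.
\end{corollary}
\begin{proof}
By strict concavity of entropy, $\bbI(U;Y)>0$ exactly when the states $\rho_Y^{(u)}$ are not all equal. Apply Theorem~\ref{thm:Quantum} for sufficiency and Theorem~\ref{thm:Classical} for necessity.
\end{proof}

\subsection{Packing and Covering from One Threshold}
Consider any ensemble $\{p_U(u),\rho_u\}$ with average state $\sigma$. Fix spectral decompositions
\[
\rho_u=\sum_a\lambda_{ua}\den{v_{ua}}{v_{ua}},\qquad\sigma=\sum_b\mu_b\den{e_b}{e_b},
\]
listing only positive eigenvalues. If all the states are diagonal, use the standard basis. Since $p_U(u)\rho_u\preceq\sigma$, every $v_{ua}$ lies in the span of the $e_b$. Define the \emph{likelihood ratio} $L$ of the ensemble as follows:
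\begin{equation}
\text{draw $(u,a,b)$ with probability }p_U(u)\lambda_{ua}\,|\langle e_b|v_{ua}\rangle|^2,\quad\text{and set }L\triangleq\frac{\lambda_{ua}}{\mu_b}.
\label{eq:L}
\end{equation}
Under this law, $(u,a)$ has probability $p_U(u)\lambda_{ua}$, and $b$ has probability $\langle e_b|\sigma|e_b\rangle=\mu_b$. Hence $\log L$ is the difference of two nonnegative variables with finite means, and
\begin{equation}
\bbE\log L=\bbH(\sigma)-\sum_up_U(u)\bbH(\rho_u).
\label{eq:Mean}
\end{equation}

\begin{lemma}[Packing and Covering]
\label{lemma:Main}
Let $U_1,\dots,U_N$ be drawn independently from $p_U$, and let $\gamma>0$.
\begin{enumerate}
\item[(i)] There is a projective measurement $\{\Lambda_j\}_{j=1}^N$, depending on $U_1,\dots,U_N$, such that
\begin{equation}
\bbE\,\frac1N\sum_{j=1}^N\Tr\big[(\dsI-\Lambda_j)\rho_{U_j}\big]\le\bbP\{L\le\gamma\}+\frac{N-1}{2\gamma}.
\label{eq:Packing}
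\end{equation}
If all the $\rho_u$ are diagonal, then so are the $\Lambda_j$.
\item[(ii)] The empirical average of the states satisfies
\begin{equation}
\bbE\,\Big\lVert\frac1N\sum_{j=1}^N\rho_{U_j}-\sigma\Big\rVert_1\le2\sqrt{\bbP\{L>\gamma\}}+\sqrt{\frac\gamma N}.
\label{eq:Covering}
\end{equation}
\end{enumerate}
\end{lemma}
The proof is given in Appendix~\ref{app:Lemma}.

\begin{remark}[The Classical Case]
For diagonal states, $L$ is the usual ratio $p_{Y|U}(Y|U)/p_Y(Y)$. The measurement in~(i) then selects the first codeword whose ratio exceeds $\gamma$, or the last codeword if there is none.
\end{remark}

\section{Conclusions}
\label{sec:Conclusions}
One splitting of eigenvectors gives both reliability and covertness for finite-dimensional quantum channels. Together with a short converse, it gives the covert capacity region of a DMC with finite alphabets. The rate regions are those of \cite{ZWA}, and the contribution is the proof. As in \cite{ZWA}, the point-to-point result for quantum outputs is only an inner bound. We have not revisited that paper's geometric criteria or its multiple-access results.

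\appendices

\section{Proof of Theorem~\ref{thm:Quantum} and the Direct Part of Theorem~\ref{thm:Classical}}
\label{app:Direct}
Write $I_Y\triangleq\bbI(U;Y)$ and $I_Z\triangleq\bbI(U;Z)$. By \eqref{eq:Inner}, we can choose $S$ just below $I_Y$, and then $\delta>0$, such that
\[
R<S<I_Y-2\delta,\qquad S+R_K>I_Z+2\delta.
\]
Let $L_Y$ and $L_Z$ be the likelihood ratios of the $n$-fold products of the ensembles $\{p_U(u),\rho_Y^{(u)}\}$ and $\{p_U(u),\rho_Z^{(u)}\}$, computed with product eigenvectors. The probabilities and the ratio in \eqref{eq:L} factor over the $n$ positions. By \eqref{eq:Mean}, $\log L_Y$ and $\log L_Z$ are therefore sums of $n$ independent, identically distributed terms with means $I_Y$ and $I_Z$, respectively. With $\gamma_Y\triangleq2^{n(I_Y-\delta)}$ and $\gamma_Z\triangleq2^{n(I_Z+\delta)}$, the weak law of large numbers gives
\[
\epsilon_n\triangleq\bbP\{L_Y\le\gamma_Y\}+\bbP\{L_Z>\gamma_Z\}\to0.
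\]

\subsection{Codebook Generation}
Let $\calG\triangleq[1\!:\!\lceil2^{n(S-R)}\rceil]$ and $N\triangleq|\calM||\calG|$, so that $2^{nS}\le N\le4\cdot2^{nS}$. For each $(k,m,g)\in\calK\times\calM\times\calG$, draw a codeword $U^n(k,m,g)$ independently from $p_U^{\otimes n}$. The index $g$ pads the message to rate $S$.

\subsection{Encoding and Decoding}
Given $(m,k)$, the transmitter picks $g\in\calG$ uniformly and sends $\bigotimes_{t=1}^n\theta^{(U_t(k,m,g))}$. The receiver applies the measurement of Lemma~\ref{lemma:Main}(i), with threshold $\gamma_Y$, for the $N$ codewords that have key $k$. It obtains $(\hat m,\hat g)$ and outputs $\hat m$. By \eqref{eq:Packing},
\[
\bbE\,p_e^{(n)}\le\epsilon_n+\frac N{2\gamma_Y}\le\epsilon_n+2^{1-n\delta}.
\]

\subsection{Covertness Analysis}
The state $\rho_{Z^n}$ is the average of the warden's outputs over all $N|\calK|\ge2^{n(S+R_K)}$ codewords. By \eqref{eq:Innocent}, each of these outputs has mean $\sigma_0^{\otimes n}$. Hence \eqref{eq:Covering}, with threshold $\gamma_Z$, gives
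\[
\bbE\norm{\rho_{Z^n}-\sigma_0^{\otimes n}}_1\le2\sqrt{\epsilon_n}+2^{-n\delta/2}.
\]
For each $n$, fix a codebook for which $p_e^{(n)}+\lVert\rho_{Z^n}-\sigma_0^{\otimes n}\rVert_1$ is at most its mean. These codes achieve $(R,R_K)$. The input states are diagonal when the $\theta^{(u)}$ are, and for a DMC the decoder is diagonal too. The codes are thus admissible in all three channel models, which proves Theorem~\ref{thm:Quantum}.

For the direct part of Theorem~\ref{thm:Classical}, take a pair satisfying \eqref{eq:Region} with $p_Z=q_0$. If $I_Y>0$, it is a limit of pairs satisfying \eqref{eq:Inner}. If $I_Y=0$, then $R=0$, and sending $x_0$ in every position achieves it. \hfill$\square$

\section{Proof of Lemma~\ref{lemma:Main}}
\label{app:Lemma}
Split each eigenvector as $v_{ua}=v_{ua}^++v_{ua}^-$, where
\[
v_{ua}^+\triangleq\sum_{b:\,\mu_b<\lambda_{ua}/\gamma}\langle e_b|v_{ua}\rangle\,e_b,\qquad
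v_{ua}^-\triangleq\sum_{b:\,\mu_b\ge\lambda_{ua}/\gamma}\langle e_b|v_{ua}\rangle\,e_b.
\]
By \eqref{eq:L}, for $U\sim p_U$,
\begin{equation}
\bbE\sum_a\lambda_{Ua}\lVert v_{Ua}^+\rVert^2=\bbP\{L>\gamma\},\qquad
\bbE\sum_a\lambda_{Ua}\lVert v_{Ua}^-\rVert^2=\bbP\{L\le\gamma\}.
\label{eq:Tails}
\end{equation}

\subsection{Packing}
Let $\Pi_j$ be the projector onto the span of all the vectors $v_{U_ia}^+$ with $i\le j$, and let $\Pi_0\triangleq0$. Set $\Lambda_j\triangleq\Pi_j-\Pi_{j-1}$ for $j<N$, and $\Lambda_N\triangleq\dsI-\Pi_{N-1}$. The spans are nested, so this is a projective measurement. For diagonal states each $v_{ua}^+$ is zero or a standard basis vector, so the $\Lambda_j$ are diagonal. Since $\dsI-\Lambda_j\preceq(\dsI-\Pi_j)+\Pi_{j-1}$,
\begin{align}
\bbE\Tr\big[(\dsI-\Lambda_j)\rho_{U_j}\big]
&\le\bbE\sum_a\lambda_{U_ja}\norm{(\dsI-\Pi_j)v_{U_ja}}^2+\bbE\Tr\big[\Pi_{j-1}\rho_{U_j}\big]\nonumber\\
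&\le\bbP\{L\le\gamma\}+\bbE\Tr[\Pi_{j-1}\sigma].
\label{eq:TwoTerms}
\end{align}
In the second line, the first term follows from \eqref{eq:Tails}, because $\dsI-\Pi_j$ annihilates $v_{U_ja}^+$ and does not lengthen $v_{U_ja}^-$. The second term follows because $\Pi_{j-1}$ is independent of $U_j$.

Now list the vectors $v_{U_ia}^+$ with $i<j$ in nondecreasing order of $\lambda_{U_ia}$. Apply the Gram--Schmidt process, skipping zero residuals, to get an orthonormal basis of the range of $\Pi_{j-1}$. The basis vector $w$ produced at a step with eigenvalue $\lambda$ is a combination of the vectors listed so far, and hence of the $e_b$ with $\mu_b<\lambda/\gamma$. Thus $\langle w|\sigma|w\rangle\le\lambda/\gamma$, and
\[
\Tr[\Pi_{j-1}\sigma]\le\sum_{i<j}\sum_a\frac{\lambda_{U_ia}}\gamma=\frac{j-1}\gamma.
\]
Substituting into \eqref{eq:TwoTerms} and averaging over $j$ proves \eqref{eq:Packing}.

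\subsection{Covering}
Work on the support of $\sigma$, where $\sigma$ is invertible. Define the operators
\[
B_u\triangleq\sum_a\lambda_{ua}\den{v_{ua}^-}{v_{ua}},\qquad D\triangleq\frac1N\sum_{j=1}^N\big(B_{U_j}-\bbE B_U\big),
\]
which need not be Hermitian. We have $\rho_u-B_u=\sum_a\lambda_{ua}\den{v_{ua}^+}{v_{ua}}$, and the weights $p_U(u)\lambda_{ua}$ sum to one. The Cauchy--Schwarz inequality and \eqref{eq:Tails} therefore give
\begin{equation}
\bbE\norm{\rho_U-B_U}_1\le\bbE\sum_a\lambda_{Ua}\lVert v_{Ua}^+\rVert\le\sqrt{\bbP\{L>\gamma\}}.
\label{eq:Bias}
\end{equation}
For fixed $u$ the vectors $v_{ua}$ are orthonormal, and $v_{ua}^-$ involves only those $e_b$ with $\lambda_{ua}/\mu_b\le\gamma$. Hence
\begin{equation}
\lVert\sigma^{-1/2}B_u\rVert_2^2=\sum_a\lambda_{ua}^2\langle v_{ua}^-|\sigma^{-1}|v_{ua}^-\rangle\le\gamma\sum_a\lambda_{ua}=\gamma.
\label{eq:Moment}
\end{equation}
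It follows that
\begin{equation}
\big(\bbE\norm D_1\big)^2\overset{(a)}\le\bbE\lVert\sigma^{-1/2}D\rVert_2^2\overset{(b)}\le\frac1N\,\bbE\lVert\sigma^{-1/2}B_U\rVert_2^2\le\frac\gamma N,
\label{eq:Variance}
\end{equation}
where
\begin{itemize}
\item[$(a)$] uses $\norm D_1\le\lVert\sigma^{1/2}\rVert_2\lVert\sigma^{-1/2}D\rVert_2$ and $\lVert\sigma^{1/2}\rVert_2=1$;
\item[$(b)$] holds because variances of independent terms add, and a variance is at most the second moment.
\end{itemize}
Finally,
\[
\frac1N\sum_{j=1}^N\rho_{U_j}-\sigma=\frac1N\sum_{j=1}^N\big(\rho_{U_j}-B_{U_j}\big)-\bbE[\rho_U-B_U]+D.
\]
Bounding the first two terms by \eqref{eq:Bias} and the third by \eqref{eq:Variance} proves \eqref{eq:Covering}. \hfill$\square$

\section{Converse Proof of Theorem~\ref{thm:Classical}}
\label{app:Converse}
Let $(R,R_K)\in\mathcal C_{\mathrm{C\text{-}C}}$. This pair is a limit of achievable pairs. A diagonal choice therefore gives codes with block lengths $n\to\infty$ and rates tending to $(R,R_K)$, for which $p_e^{(n)}\to0$ and the total variation distance $\tau_n$ between $p_{Z^n}$ and $q_0^{\otimes n}$ tends to $0$. Put $V\triangleq(M,K)$.

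\textit{Multi-Letter Bounds:} Fano's inequality gives $\log|\calM|\le\bbI(M;Y^n|K)+o(n)\le\bbI(V;Y^n)+o(n)$. Also, $\log|\calM||\calK|=\bbH(V)\ge\bbI(V;Z^n)$. Couple $Z^n$ with $\tilde Z^n\sim q_0^{\otimes n}$ so that they differ with probability $\tau_n$. By Fano's inequality again,
\[
n\bbH(q_0)\le\bbH(Z^n)+\bbH(\tilde Z^n|Z^n)\le\bbH(Z^n)+1+n\tau_n\log|\mathcal Z|.
\]
Together these give
\begin{equation}
nR\le\bbH(Y^n)-\bbH(Y^n|V)+o(n),\qquad n(R+R_K)\ge n\bbH(q_0)-\bbH(Z^n|V)-o(n).
\label{eq:Multi}
\end{equation}

\textit{Single-Letter Bounds:} Let $U_t\triangleq(V,Y^{t-1},Z_{t+1}^n)$, and let $T$ be uniform on $[1\!:\!n]$ and independent of everything else. Set $U\triangleq(T,U_T)$ and $(X,Y,Z)\triangleq(X_T,Y_T,Z_T)$. The channel is memoryless and has no feedback, so these variables have a law of the form $p_Up_{X|U}W_{YZ|X}$. Moreover, $\bbH(Y^n)\le n\bbH(Y)$, and $p_Z=\frac1n\sum_tp_{Z_t}$ is within $\tau_n$ of $q_0$ in total variation. By the chain rule,
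\[
\bbH(Y^t,Z_{t+1}^n|V)-\bbH(Y^{t-1},Z_t^n|V)=\bbH(Y_t|U_t)-\bbH(Z_t|U_t).
\]
The left side telescopes when summed over $t$, which shows that
\[
\Delta\triangleq\bbH(Y^n|V)-n\bbH(Y|U)=\bbH(Z^n|V)-n\bbH(Z|U).
\]
Here $\Delta\ge0$, because $\bbH(Y_t|V,Y^{t-1})\ge\bbH(Y_t|U_t)$. Thus \eqref{eq:Multi} yields
\[
nR\le n\bbI(U;Y)-\Delta+o(n),\qquad n(R+R_K)\ge n\bbH(q_0)-n\bbH(Z|U)-\Delta-o(n).
\]
Dropping $\Delta$ from the first bound, and subtracting the first bound from the second, we obtain
\begin{equation}
R\le\bbI(U;Y)+o(1),\qquad R_K\ge\bbH(q_0)-\bbH(Z|U)-\bbI(U;Y)-o(1).
\label{eq:Single}
\end{equation}

\textit{Passing to the Limit:} For an input distribution $r$, let $\varphi(r)\triangleq\big(r,\bbH(rW_{Y|X}),\bbH(rW_{Z|X})\big)$, where $rW$ denotes the induced output distribution. Then
\[
\big(p_X,\bbH(Y|U),\bbH(Z|U)\big)=\sum_up_U(u)\,\varphi(p_{X|U=u}).
\]
The triples that arise from finite-valued $U$ thus form exactly the convex hull of the range of $\varphi$. This hull is compact, since $\varphi$ is continuous on the probability simplex. Along a subsequence, the triples of our codes therefore converge to the triple of a single law $p_Up_{X|U}W_{YZ|X}$. Because $p_Y$ and $p_Z$ are linear in $p_X$, this law has $p_Z=q_0$ and satisfies \eqref{eq:Single} without the $o(1)$ terms. For it, $\bbH(q_0)-\bbH(Z|U)=\bbI(U;Z)$. Since $R,R_K\ge0$, this proves \eqref{eq:Region}. \hfill$\square$

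\end{document}
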